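\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{\bf Exact Randomization Inference for Dynamic Causal Effects When Each Unit's Instrument Is an Unknown Diffusion Read at Random Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I study design-based tests of sharp null hypotheses on dynamic causal effects when the instrument's law of motion is unknown and differs across units. The instruments are independent, time-homogeneous, one-dimensional diffusions. Their laws and starting points may depend on potential outcomes in any way, and no parametric form, smoothness or stationarity is imposed. I show that reading the instrument at random dates, and then discarding the dates, creates an exact permutation symmetry: all orderings of the readings with the same endpoints, peaks and valleys are equally likely. The resulting $p$-value is exactly uniform in finite samples, with nothing estimated or maximized. In a fixed window, every test of exact size based on the readings has this conditional form, and three readings after the initial one is the smallest number at which such a test can have power against continuous alternatives. For $N$ i.i.d.\ units with recurrent instruments started at interior points, a window and a number of readings that do not grow with $N$ bring local power arbitrarily close to that of an oracle who knows every unit's law. If the instrument is recorded only on a grid of mesh $\Delta$, a binned version of the test has size distortion $O(N\Delta\log(1/\Delta))$, uniformly over all the diffusions.
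\end{abstract}

\section{Introduction}

A randomization test compares the observed assignment with the others that could have occurred. For an instrument such as cloud cover, a river level or a local price, the researcher does not know what those others are. The instrument is persistent, and its law of motion varies from place to place for reasons that also affect outcomes.

Picchetti (2026) asks how to test dynamic causal effects without knowing the persistence. That paper assumes a first-order autoregression with a coefficient common to all units. It permutes the innovations implied by each candidate coefficient and maximizes the $p$-value. The maximization is needed because the alternative assignments depend on the unknown coefficient, and it is costly. In the simulations reported there with 150 units, the test has almost no power away from the unit root unless the coefficient is first confined to a confidence set. When each unit has its own nonlinear law of motion, adding units does not shrink such a set.

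In this paper, I ask whether one rerandomization can be correct for every law of motion at once. Some restriction is unavoidable. Any sequence of distinct numbers is the path of a deterministic Markov chain, so a test that is valid for all unit-specific Markov kernels has no power against continuous alternatives. I assume that the instrument is a time-homogeneous Markov process that moves continuously on the line. I also assume that the researcher can look up its value at dates of her choosing.

The proposal is to choose those dates at random and to keep only the sequence of values. Call a value a peak if it exceeds its neighbors in the sequence, and a valley if it lies below them. Theorem~\ref{thm:sym} shows that every reordering that keeps the endpoints in place and preserves the peaks and valleys is exactly as likely as the observed one. This holds whatever the drift, volatility and starting point. It fails at fixed dates, even for Brownian motion.

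Theorem~\ref{thm:exact} turns this symmetry into a test whose size is exactly $\alpha$. It also proves a converse: in a fixed window, the readings support no other tests of exact size. This identifies the most powerful such test in finite samples. Theorem~\ref{thm:power} gives power against $N^{-1/2}$ alternatives. For recurrent instruments, including the unit root, a long enough fixed window makes the loss from not knowing the $N$ laws as small as desired. Proposition~\ref{prop:short} shows in a Gaussian outcome model that short windows also give root-$N$ power, and that three readings can suffice. Theorem~\ref{thm:grid} covers instruments recorded on a fine grid, again with no smoothness condition.

Relative to Picchetti (2026), I drop linearity and common persistence, and I remove the maximization. In exchange I need continuous paths and access to the instrument between outcome dates. The two models overlap at the Gaussian autoregression with a positive coefficient, and neither contains the other.

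\paragraph*{Related work.} Bojinov, Rambachan and Shephard (2021) and Borusyak and Hull (2023) rerandomize from a known assignment process. Unknown parameters can be maximized out (Berger and Boos, 1994; Dufour, 2006) or approximately conditioned out (Barber and Janson, 2022). Arkhangelsky and Imbens (2022) remove unit heterogeneity from the assignment by assuming that a sufficient statistic exists. For discrete Markov chains the transition counts are such a statistic (Diaconis and Freedman, 1980; Besag and Mondal, 2013). With a continuous state, values do not recur. Unrestricted conditional independence is then untestable (Shah and Peters, 2020), and local permutations (Kim et al., 2022) or estimated regeneration times (Bertail and Cl\'emen\c{c}on, 2006) are only approximately valid. Even with linear dynamics, the mean of a heterogeneous coefficient need not be identified in a short panel (Chamberlain, 2022; Lee, 2026) without restrictions such as stationarity (Pesaran and Yang, 2024). To my knowledge, the test below is the first of exact size for a nonparametric, unit-specific class of persistent continuous instruments.

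Several ingredients are classical. The product form of the Green function of a diffusion is in It\^o and McKean (1965). Duffie and Glynn (2004) use Poisson sampling to estimate parametric Markov models. For the Laplace random walk, which is Brownian motion read at Poisson dates, related symmetries appear in Denoncourt (2019) and Pitman and Tang (2022). Aldous (1998) and Warren and Yor (1998) study Brownian paths conditioned on their local times, a continuous counterpart of the conditioning used here. The combinatorics of peaks and valleys goes back to Foata and Strehl (1974), and my sampler adapts the construction of Fran\c{c}on and Viennot (1979).

Section~\ref{sec:frame} gives the framework and Section~\ref{sec:sym} the symmetry. Section~\ref{sec:inf} develops the tests, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Framework}\label{sec:frame}

\subsection{Potential outcomes}

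Unit $i\in[N]$ has a treatment $X_{i,t}$ and an outcome $Y_{i,t}$ at dates $t\in[T]$. Its instrument is a real-valued path $Z_i(t)$, $t\ge0$.

\begin{assumption}[No spillovers and exclusion]\label{ass:po}
$X_{i,t}$ is an arbitrary fixed function of the path of $Z_i$ up to date $t$, and $Y_{i,t}=Y_{i,t}(X_{i,1:t})$ for a fixed function $Y_{i,t}(\cdot)$.
\end{assumption}

I test the sharp null of Picchetti (2026).

\begin{definition}[Sharp null]
For $b\in\mathbb{R}^T$, $\mathbb{H}_0(b)$ states that $Y_{i,t}(x_{1:t})=Y_{i,t}(\mathbf 0)+\sum_{p=0}^{t-1}b_px_{t-p}$ for all $i$, $t$ and $x_{1:t}$.
\end{definition}

Put $W_{i,t}=Y_{i,t}-\sum_{p<t}b_pX_{i,t-p}$ and $A_i=(W_{i,1:T},Z_i(0))$. Under $\mathbb{H}_0(b)$, potential outcomes and initial conditions determine $A_i$.

\subsection{Assignment mechanism}

A \emph{diffusion} is a time-homogeneous strong Markov process on a nondegenerate interval, with continuous paths and infinite lifetime, in which every state can be reached from every other with positive probability.

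\begin{assumption}[Unit-specific diffusions]\label{ass:diff}
Given potential quantities and initial conditions, $Z_1,\dots,Z_N$ are independent diffusions with unknown laws $\theta_1,\dots,\theta_N$.
\end{assumption}

One example is $dZ_i=(a_i+Z_i\log\rho_i)\,dt+\sigma_i\,dB_i$ with $B_i$ a Brownian motion. At integer dates this is a Gaussian AR(1) with its own intercept, variance and persistence $\rho_i>0$, which may equal or exceed one. The assumption also allows discontinuous drift, state-dependent volatility, and reflecting or sticky boundaries. It excludes jumps, hidden state variables, seasonality and shocks common to several units.

I use the following standard facts (It\^o and McKean, 1965, Chapter 4; Borodin and Salminen, 2002, Chapter II). A diffusion has a symmetric, jointly continuous transition density $p_t(x,y)$ with respect to its speed measure $m$. For each $\lambda>0$ there are positive functions $u_\lambda$, increasing, and $v_\lambda$, decreasing, such that
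\begin{equation}\label{eq:green}
\int_0^\infty\lambda e^{-\lambda t}p_t(x,y)\,dt=u_\lambda(x\wedge y)\,v_\lambda(x\vee y).
\end{equation}
If $\tau_y$ is the hitting time of $y$, then $\E_xe^{-\lambda\tau_y}$ equals $u_\lambda(x)/u_\lambda(y)$ for $x\le y$ and $v_\lambda(x)/v_\lambda(y)$ for $x\ge y$.

\begin{definition}[Reading plans]
Fix $n\ge1$. For each unit, independently of everything else, draw dates $0=D_0<D_1<\dots<D_n$ in one of two ways.
\begin{itemize}
\item \emph{Fixed window of length $H$:} $D_n=H$, and $D_1,\dots,D_{n-1}$ are ordered independent uniform draws on $[0,H]$.
\item \emph{Poisson with rate $\lambda$:} the gaps $D_k-D_{k-1}$ are independent exponential variables with rate $\lambda$.
\end{itemize}
The unit's \emph{readings} are $R=(R_0,\dots,R_n)$, where $R_k=Z(D_k)$.
\end{definition}

I write $R^{(i)}$ for the readings of unit $i$. Outcomes are still measured at their fixed dates, and the readings may extend beyond $T$. The dates $D_k$ are not used again.

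\section{The Randomization Distribution}\label{sec:sym}

To break ties, attach an independent uniform label to each reading. Labels move with their readings. A reading is a \emph{peak} if it is higher than all its neighbors in the sequence, and a \emph{valley} if it is lower than all of them. An endpoint has one neighbor, so it is always one or the other.

\begin{definition}[Class]
The class $C(R)$ is the set of reorderings of $R$ that keep $R_0$ first and $R_n$ last, and in which the same readings are peaks and the same readings are valleys.
\end{definition}

Equivalently, each reading keeps its number $d_k\in\{0,1,2\}$ of higher neighbors. For example, the class of $(0,2,5,1,4,3,-1)$ has 32 members, one of which is $(0,4,2,1,3,5,-1)$.

\begin{theorem}[Symmetry at random dates]\label{thm:sym}
For every diffusion, every starting point and either reading plan, the conditional distribution of $R$ given $C(R)$ is uniform on $C(R)$.
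\end{theorem}

The reason is visible in \eqref{eq:green}. Under the Poisson plan, each step contributes one factor for its lower end and one for its upper end. The likelihood therefore records how often a value is a lower end, but not which value it is paired with. Fixed dates have no such structure. For Brownian motion at integer dates, $(0,1,3,-1)$ and $(0,3,1,-1)$ are in one class, but their squared increments sum to 21 and 17.

A class can be sampled in one pass through the sorted readings.

\begin{algo}[Uniform draw from a class]\label{alg}
Begin with no strings, and take the readings from highest to lowest.
\begin{enumerate}
\item For the current reading $R_k$, list the ways to form one string from $R_k$ and $d_k$ distinct existing strings, with at most one on each side and none reversed.
\item Drop any way that puts something before $R_0$ or after $R_n$. Unless $R_k$ is the lowest reading, also drop any way that puts $R_0$ and $R_n$ in the same string.
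\item Choose uniformly among the remaining ways and move to the next reading.
\end{enumerate}
\end{algo}

\begin{proposition}[Sampling]\label{prop:alg}
Algorithm~\ref{alg} ends with a single string, which is uniform on $C(R)$.
\end{proposition}

A smaller set of moves will also be useful. Call $k$ an \emph{upcrossing} if $R_{k-1}\le R_0<R_k$. A \emph{cycle} is the block of readings from one upcrossing to just before the next. Every cycle starts above $R_0$ and ends at or below it, so permuting cycles stays within the class.

\section{Randomization Inference without a Model of Persistence}\label{sec:inf}

\subsection{Statistics and $p$-values}

Let $S_0$ be any real statistic computed from $(A_i,R^{(i)})_{i\le N}$. Redraw each unit's readings by Algorithm~\ref{alg}, holding $A_i$ fixed, and recompute the statistic. Repeat this independently to obtain $S_1,\dots,S_M$. With $U$ an independent uniform variable, set
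\begin{equation}\label{eq:p}
p_M=\frac{\sum_{j=0}^M\ind\{S_j>S_0\}+U\sum_{j=0}^M\ind\{S_j=S_0\}}{M+1}.
\end{equation}
For an effect at lag $h$ and a window $H\ge T$, a simple choice is $S_0=\sum_i\sum_{t\le T-h}W_{i,t+h}R^{(i)}_{\lceil nt/H\rceil}$. Collecting the values of $b$ that are not rejected gives a confidence set for the impulse-response path.

A test \emph{based on the readings} is a function $\phi$ of $(A_i,R^{(i)})_{i\le N}$ with values in $[0,1]$. It has \emph{exact size} if $\E\phi=\alpha$ for all fixed $A_1,\dots,A_N$ and all laws allowed by Assumption~\ref{ass:diff}.

\begin{theorem}[Exact size and its converse]\label{thm:exact}
Suppose Assumptions~\ref{ass:po} and \ref{ass:diff} hold.
\begin{enumerate}
\item[(i)] Under $\mathbb{H}_0(b)$ and either plan, $p_M$ is uniform on $[0,1]$ for all $N,T,n,M\ge1$, conditional on potential quantities and initial conditions.
\item[(ii)] Under the fixed-window plan, let $\phi$ be a test of exact size based on the readings. For every $A_1,\dots,A_N$, the average of $\phi$ over $C(R^{(1)})\times\dots\times C(R^{(N)})$ equals $\alpha$ for Lebesgue-almost all readings.
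\item[(iii)] Under the fixed-window plan, fix an alternative in which the readings after date $0$ have a Lebesgue density given $A_1,\dots,A_N$. Among the tests in (ii), power is maximized by the conditional test that enumerates the product of the classes and uses this density as its statistic. If $n\le2$, every test in (ii) has power $\alpha$.
\end{enumerate}
\end{theorem}

Part (ii) says that the class is a boundedly complete sufficient statistic for the family of diffusions. The main step of the proof shows that the terminal value, the volatility and a killing rate can be varied separately, even though a diffusion is specified by only two functions.

\subsection{Local power}

To compare tests, I let the population be sampled. The size guarantee remains conditional on the population.

\begin{assumption}[Local alternatives]\label{ass:loc}
The triples $(A_i,\theta_i,Z_i)$ are i.i.d. Under $P_0$, the path given $(A,\theta)$ is the diffusion $\theta$ started at $Z(0)$. The alternatives $P_N$ satisfy
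\[
\int\Big\{\sqrt N\big(\sqrt{dP_N}-\sqrt{dP_0}\big)-\tfrac12s\sqrt{dP_0}\Big\}^2\to0
\]
for a score $s\in L^2(P_0)$ that is a function of $A$ and the path.
\end{assumption}

Expectations and the $L^2$ norm $\|\cdot\|$ are taken under $P_0$. For a function $\psi(A,R)$, let $\tilde\psi$ be $\psi$ minus its average over $C(R)$. Define
\[
\I=\E\,\Var\big(\E[s\mid A,R]\,\big|\,A,C(R)\big),\qquad
\I^*=\E\,\Var(s\mid A,\theta).
\]
Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}$ for its quantile.

\begin{theorem}[Power and the oracle bound]\label{thm:power}
Suppose Assumption~\ref{ass:loc} holds and $N,M\to\infty$ with the reading plan fixed.
\begin{enumerate}
\item[(i)] If $\psi\in L^2$ and $\|\tilde\psi\|>0$, the test with $S_0=\sum_i\psi(A_i,R^{(i)})$ has limiting power $\Phi(\E[s\tilde\psi]/\|\tilde\psi\|-z_{1-\alpha})$. When $\I>0$, the maximum over $\psi$ is $\Phi(\sqrt{\I}-z_{1-\alpha})$, attained at $\psi=\E[s\mid A,R]$.
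\item[(ii)] A test that observes every law $\theta_i$ and every entire path, and has level $\alpha$ given $(A_i,\theta_i)_{i\le N}$, has limiting power at most $\Phi(\sqrt{\I^*}-z_{1-\alpha})$.
\item[(iii)] Suppose that, almost surely, $\theta$ is recurrent and $Z(0)$ is interior to its state space. Then the supremum of $\I$ over fixed-window plans equals $\I^*$. So does the supremum over Poisson plans.
\end{enumerate}
\end{theorem}

The order of limits in part (iii) matters. A method that estimates each unit's law typically needs a window that grows with $N$, since otherwise the unit-level biases accumulate. Here every window gives exact size. Its length affects only efficiency, and a given efficiency target can be met by a plan that does not depend on $N$. As usual for a power envelope, the plan and the statistic depend on the alternative being targeted.

Long windows are not needed for the rate itself. Consider the \emph{Gaussian outcome model}
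\[
X_{i,t}=Z_i(t),\qquad Y_{i,t}=Y_{i,t}(\mathbf 0)+cN^{-1/2}X_{i,t},\qquad c\ne0,
\]
where the $Y_{i,t}(\mathbf 0)$ are i.i.d.\ standard normal, independent of the instruments and their laws, and $\E Z(t)^2<\infty$ for $t\in[T]$. For testing $b=\mathbf 0$, the score is $s=c\sum_tW_tZ(t)$, and
\begin{equation}\label{eq:gauss}
\I=c^2\sum_{t=1}^T\E\,\Var\big(\E[Z(t)\mid R]\,\big|\,C(R)\big).
\end{equation}

\begin{proposition}[Short windows]\label{prop:short}
Consider the Gaussian outcome model with the fixed-window plan.
\begin{enumerate}
\item[(i)] Let $H>1$. If $Z-Z(0)$ has full support among continuous functions on $[0,H]$ that start at zero, then $\I>0$ for all large $n$.
\item[(ii)] If the instruments are standard Brownian motions and $n=3$, then $\I>0$ for some $H>1$.
\end{enumerate}
\end{proposition}

The support condition holds for the Gaussian autoregressions of Section~\ref{sec:frame}. Together with Theorem~\ref{thm:exact}(iii), part (ii) makes three the minimal number of readings. This is a threshold and not a recommendation, since three readings say little about the instrument at any given date.

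\subsection{Instruments recorded on a grid}

Suppose the instrument is available only at multiples of $\Delta$. Keep each positive grid date independently with probability $1-e^{-\lambda\Delta}$, and read the instrument at the first $n$ dates kept. For each unit, divide the line into $B$ bins that are open on the left and closed on the right. The thresholds may depend on $A_i$, and one of them is $Z_i(0)$. Let the statistic depend on the readings only through their bins. Compute \eqref{eq:p} by permuting each unit's complete cycles uniformly. I call this the \emph{cycle test}.

\begin{theorem}[Uniform validity on a grid]\label{thm:grid}
Let $\eta=\lambda\Delta\le1$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:po} and \ref{ass:diff} and $\mathbb{H}_0(b)$, the cycle test satisfies
\[
\big|\Prob(p_M\le\alpha)-\alpha\big|\le NBn^2\,\eta\,\{3+\log(1/\eta)\}.
\]
\item[(ii)] Suppose the conditions of Theorem~\ref{thm:power}(iii) hold and the speed measures have no atoms. For every $\epsilon>0$ there are $\lambda$, $n$, bins and a function $\psi$, none depending on $N$, with the following property. If $N,M\to\infty$ and $\Delta\to0$ with $N\Delta\log(1/\Delta)\to0$, the cycle test with $S_0=\sum_i\psi(A_i,R^{(i)})$ has limiting power at least $\Phi(\sqrt{\I^*}-z_{1-\alpha})-\epsilon$.
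\end{enumerate}
\end{theorem}

The bound in (i) is a worst case and is informative only for very fine grids. It involves no feature of the diffusions, so it holds even when the instrument moves a great deal between grid dates.

\section{Conclusion}\label{sec:conc}

When each unit's instrument is an independent one-dimensional diffusion, its persistence need not be modeled, estimated or maximized over. Random reading dates produce a permutation distribution that is the same for every law of motion. In a fixed window it yields all tests of exact size based on the readings. For recurrent instruments it approaches oracle power with a window that does not grow with the number of units.

The results concern sharp nulls. I have not treated weak nulls on averages of heterogeneous effects, or dependence across units, and I report no simulations or application. It also remains open whether, in a fixed short window, many readings recover all the power available to tests of exact size that use the continuous path.

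\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. (1998). Brownian excursion conditioned on its local time. \emph{Electron. Commun. Probab.} 3.

Arkhangelsky, D. and Imbens, G. (2022). Doubly robust identification for causal panel data models. \emph{Econometrics J.} 25.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50.

Berger, R. and Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.

Bertail, P. and Cl\'emen\c{c}on, S. (2006). Regenerative block bootstrap for Markov chains. \emph{Bernoulli} 12.

Besag, J. and Mondal, D. (2013). Exact goodness-of-fit tests for Markov chains. \emph{Biometrics} 69.

Bojinov, I., Rambachan, A. and Shephard, N. (2021). Panel experiments and dynamic causal effects: a finite population perspective. \emph{Quant. Econ.} 12.

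Borodin, A. and Salminen, P. (2002). \emph{Handbook of Brownian Motion}, 2nd ed. Birkh\"auser.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. \emph{Econometrica} 91.

Chamberlain, G. (2022). Feedback in panel data models. \emph{J. Econometrics} 226.

Denoncourt, H. (2019). Ordinal pattern probabilities for symmetric random walks. arXiv preprint.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8.

Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. \emph{Econometrica} 72.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133.

Foata, D. and Strehl, V. (1974). Rearrangements of the symmetric group and enumerative properties of the tangent and secant numbers. \emph{Math. Z.} 137.

Fran\c{c}on, J. and Viennot, G. (1979). Permutations selon leurs pics, creux, doubles mont\'ees et double descentes, nombres d'Euler et nombres de Genocchi. \emph{Discrete Math.} 28.

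It\^o, K. and McKean, H. (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Ann. Statist.} 50.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Pesaran, M. H. and Yang, L. (2024). Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.

Picchetti, P. (2026). Randomization inference for dynamic causal effects in short panels with autoregressive instruments. arXiv:2610.19075.

Pitman, J. and Tang, W. (2022). Hidden symmetries and limit laws in the extreme order statistics of the Laplace random walk. \emph{Ann. Probab.} 50.

Schilling, R., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions}, 2nd ed. De Gruyter.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

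Teschl, G. (2014). \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed. American Mathematical Society.

Warren, J. and Yor, M. (1998). The Brownian burglar: conditioning Brownian motion by its local time process. \emph{S\'eminaire de Probabilit\'es} XXXII.

\endgroup

\section*{Appendix}

\section*{Proofs of the symmetry results}

\subsection*{Proof of Theorem \ref{thm:sym}}

For a bounded measurable $\psi$, let $\bar\psi$ be its class average. It suffices to prove $\E\psi=\E\bar\psi$ for all such $\psi$. Multiplying $\psi$ by functions of the class then gives $\E[\psi\mid C(R)]=\bar\psi$.

\emph{Step 1 (Poisson plan).} Let $e_k$ be the number of neighbors of position $k$. By \eqref{eq:green}, the readings and labels have density
\[
L(z)=\prod_{k=1}^nu_\lambda(z_{k-1}\wedge z_k)\,v_\lambda(z_{k-1}\vee z_k)
=\prod_{k=0}^nu_\lambda(z_k)^{d_k}v_\lambda(z_k)^{e_k-d_k}
\]
with respect to $\mu$, the product of $m^{\otimes n}$ and the law of the labels. The second expression holds however ties are broken. It shows that $L$ is constant on classes. The measure $\mu$ is invariant under every permutation $\pi$ of positions $1,\dots,n-1$. Changing variables in each term,
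\[
\E\bar\psi=\sum_\pi\int\frac{\ind\{\pi z\in C(z)\}}{|C(z)|}\psi(\pi z)L(z)\,d\mu
=\sum_\pi\int\frac{\ind\{\pi^{-1}z\in C(z)\}}{|C(z)|}\psi(z)L(z)\,d\mu=\E\psi .
\]

\emph{Step 2 (fixed window).} Let $e(H)=\E[\psi-\bar\psi]$ under the window of length $H$. Given $D_n=H$, the Poisson plan is the fixed-window plan, and $D_n$ has a gamma law. Step 1 therefore gives
\[
\int_0^\infty H^{n-1}e^{-\lambda H}e(H)\,dH=0\quad\text{for all }\lambda>0 .
\]
Hence $e(H)=0$ for almost all $H$. For fixed ratios $D_k/H$, the law of the readings is continuous in $H$ in total variation, by continuity of $p_t$ and Scheff\'e's lemma. By dominated convergence $e$ is continuous, so it vanishes everywhere. $\square$

\subsection*{Proof of Proposition \ref{prop:alg}}

Inserting $R_k$ changes the number of strings by $1-d_k$. The number of strings at each stage thus does not depend on earlier choices, and it ends at $\sum_k(1-d_k)=1$. Before the last insertion, $R_0$ and $R_n$ never share a string. So the number of admissible ways at a stage depends only on the current reading, the number of strings, and which endpoints have been inserted. It too is unaffected by earlier choices.

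A member of $C(R)$ corresponds to exactly one admissible sequence of choices: after $j$ insertions, the strings must be its maximal runs of the $j$ highest readings. Since $R\in C(R)$, every stage has at least one admissible way. Conversely, every output starts with $R_0$, ends with $R_n$, and gives $R_k$ exactly $d_k$ higher neighbors. It therefore lies in $C(R)$. All admissible sequences have the same probability. $\square$

\section*{Proofs of the inference results}

\subsection*{Proof of Theorem \ref{thm:exact}}

\emph{(i)} Under the null the $A_i$ are fixed. By independence across units, Theorem~\ref{thm:sym} and Proposition~\ref{prop:alg}, the variables $S_0,\dots,S_M$ are i.i.d.\ given the classes. The randomized rank \eqref{eq:p} is therefore uniform.

\emph{(ii)} Steps 1--3 concern one unit with starting point $z_0$. Let $\psi(z_1,\dots,z_n)$ be bounded, constant on classes, and of mean zero under every diffusion on $\mathbb{R}$. I show that $\psi=0$ almost everywhere. The diffusions used below have Lebesgue densities, so labels can be ignored.

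\emph{Step 1 (freeing the terminal value).} Let $w$ be smooth, positive and constant outside a compact set. Let $\E^w$ refer to the diffusion with generator $w^{-1}\partial^2$. Let $V$ be smooth with compact support, and define the signed measure
\[
\xi(dy)=\E^w\Big[\psi(R)\,e^{-\int_0^HV(Z(t))dt};\ Z(H)\in dy\Big].
\]
It is dominated by a multiple of the law of $Z(H)$, so it has a density with a Gaussian upper bound.

For $\kappa>\sup|V|$, the equation
\begin{equation}\label{eq:ode}
h''=w(V+\kappa)h
\end{equation}
has a positive increasing solution and a positive decreasing solution. They are linearly independent, and $h'/h$ is bounded for each. By It\^o's formula and Girsanov's theorem,
\[
\frac{h(Z(H))}{h(z_0)}\exp\Big\{-\int_0^H(V(Z(t))+\kappa)\,dt\Big\}
\]
is the likelihood ratio of the diffusion with added drift $2h'/(wh)$. Since $\psi$ has mean zero under that diffusion, $\int h\,d\xi=0$. By linearity this holds for every solution of \eqref{eq:ode}.

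Let $h_1(\cdot,\kappa)$ and $h_2(\cdot,\kappa)$ be the solutions with $(h(0),h'(0))$ equal to $(1,0)$ and $(0,1)$. They are entire in $\kappa$ and grow at most exponentially in $|y|$, locally uniformly in $\kappa$. So $\kappa\mapsto\int h_j\,d\xi$ is entire. It vanishes for large real $\kappa$, and hence identically.

The eigenfunction expansion theorem for the self-adjoint Sturm--Liouville operator $-w^{-1}\partial^2+V$ states that $F\mapsto(\int Fh_j(\cdot,\kappa)w\,dy)_{j=1,2}$ extends from compactly supported $F$ to an isometry from $L^2(w\,dy)$ to the $L^2$ space of a spectral matrix measure (Teschl, 2014, Chapter 9). Take $F$ to be the density of $\xi$ divided by $w$. The transforms of its truncations converge pointwise to zero, so $F=0$. Thus, for every bounded $g$,
\begin{equation}\label{eq:free}
\E^w\Big[\psi(R)\,e^{-\int_0^HV(Z(t))dt}\,g(Z(H))\Big]=0 .
\end{equation}

\emph{Step 2 (freeing the volatility).} Replacing $(w,V)$ by $(wH/H',VH'/H)$ rescales time. So \eqref{eq:free} holds, with the same $\psi$, for every window length $H'>0$.

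Let $q$ and $w$ be smooth, positive and equal to one outside a compact set, and put $V=q/w-1$. Multiply \eqref{eq:free} at length $H'$ by $(H')^{n-1}e^{-H'}/(n-1)!$ and integrate over $H'$. The integral converges absolutely because $q/w$ is bounded away from zero. The diffusion killed at rate $q/w$ has potential kernel $G_q(x,y)w(y)\,dy$, where $G_q$ is the Green function of $-\partial^2+q$. Absorbing $w(z_n)$ into $g$, the Markov property gives
\[
\int\psi(z)\,g(z_n)\prod_{k=1}^nG_q(z_{k-1},z_k)\prod_{k=1}^{n-1}w(z_k)\,dz=0 .
\]
Here $q$ and $w$ vary independently. Take $w=1+\sum_{j<n}\epsilon_j\chi_j$ with smooth compactly supported $\chi_j$, and extract the coefficient of $\epsilon_1\cdots\epsilon_{n-1}$. Since the $\chi_j$ and $g$ are arbitrary,
\begin{equation}\label{eq:sum}
\sum_\pi\psi(\pi z)\prod_{k=1}^nG_q\big((\pi z)_{k-1},(\pi z)_k\big)=0\quad\text{for almost all }z,
\end{equation}
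where $\pi$ ranges over the permutations of positions $1,\dots,n-1$.

\emph{Step 3 (separating the classes).} Let $f(x)-x$ be smooth with compact support, with $f'>0$. Put $a=(f')^{-1/2}$ and $q=(f')^2+a''/a$, and call $f$ admissible if $q>0$. Every such $f$ close enough to the identity in $C^3$ is admissible. The functions $ae^{\pm f}$ solve $h''=qh$ and have Wronskian of absolute value 2. Hence
\[
G_q(x,y)=\tfrac12a(x)a(y)e^{-|f(x)-f(y)|}.
\]
Let $d_k^\pi$ be the number of higher neighbors of the value $z_k$ in $\pi z$. After removing a positive factor that does not depend on $\pi$, equation \eqref{eq:sum} reads
\[
\sum_\pi\psi(\pi z)\exp\Big\{2\sum_{k=0}^nd_k^\pi f(z_k)\Big\}=0 .
\]
Outside one null set, this holds for a countable family of admissible $f$ that is dense in the uniform norm, and so for all admissible $f$. When $z_0,\dots,z_n$ are distinct, the vectors $(f(z_k))_{k}$ fill an open subset of $\mathbb{R}^{n+1}$. Exponentials with distinct vectors $d^\pi$ are linearly independent on an open set. So $\psi$ sums to zero over each class. Being constant on classes, it is zero almost everywhere.

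\emph{Step 4 (several units).} Let $\Psi$ be the average of $\phi$ over the product of the classes, minus $\alpha$. By Theorem~\ref{thm:sym}, it has mean zero for all $\theta_1,\dots,\theta_N$. Integrate out units $2,\dots,N$ and apply Steps 1--3. This shows that the integral of $\Psi$ remains zero when the law of the first unit's readings is replaced by any Lebesgue density. Repeating the argument unit by unit, $\Psi$ integrates to zero against every product of densities. Hence $\Psi=0$ almost everywhere.

\emph{(iii)} Given the $A_i$ and the classes, the alternative puts probability proportional to its density on each member of the product of the classes. By (ii), every competitor has size $\alpha$ under the uniform law on that set. The Neyman--Pearson lemma, applied conditionally, gives the first claim, and the resulting test has exact size by Theorem~\ref{thm:sym}. If $n\le2$, all classes are singletons, so $\phi=\alpha$ almost everywhere. $\square$

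\subsection*{Proof of Theorem \ref{thm:power}}

\emph{(i)} Replacing $\psi$ by $\tilde\psi$ does not change $p_M$. Normalize the statistic as $S_0=\sum_i\tilde\psi(A_i,R^{(i)})/(\sqrt N\|\tilde\psi\|)$. Under $P_0$, a unit's observed and redrawn terms are independent with mean zero given $A$ and the class. By the bivariate central limit theorem, $(S_0,S_1)$ converges to a pair of independent standard normal variables.

Let $\hat F$ be the distribution function of $S_1$ given the $A_i$ and the classes. Then $\E\hat F(x)\to\Phi(x)$ and $\E\hat F(x)^2=\Prob(S_0\le x,S_1\le x)\to\Phi(x)^2$. So $\hat F\to\Phi$ uniformly, in probability. As $M\to\infty$, it follows that $p_M=1-\Phi(S_0)+o_p(1)$. By contiguity the same holds under the alternatives, where Le Cam's third lemma gives $S_0\Rightarrow N(\E[s\tilde\psi]/\|\tilde\psi\|,1)$. The map $\psi\mapsto\tilde\psi$ is an orthogonal projection, so the maximum follows from the Cauchy--Schwarz inequality.

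\emph{(ii)} Put $r=\E[s\mid A,\theta]$ and $s^*=s-r$, so that $\|s^*\|^2=\I^*$. Let $Q_N$ have density proportional to $(1+r/(2\sqrt N))^2$ with respect to $P_0$. It has score $r$ and changes only the law of $(A,\theta)$, so the test has level $\alpha$ under $Q_N^N$. The log likelihood ratio of $P_N^N$ to $Q_N^N$ is asymptotically $N(-\I^*/2,\I^*)$ under $Q_N^N$. The Neyman--Pearson lemma gives the bound.

\emph{(iii)} By Theorem~\ref{thm:sym}, $\E[\tilde\psi\mid A,\theta]=0$. Hence $\E[s\tilde\psi]=\E[s^*\tilde\psi]$, which gives $\I\le\I^*$. For the reverse inequality, assume $\I^*>0$, fix a small $\epsilon>0$, and consider an infinite sequence of Poisson readings with rate $\lambda$.

\emph{Step 1 (approximating the score).} Choose dates $t_1<\dots<t_j$ and a bounded continuous $g$ with $\|s-g(A,Z(t_1),\dots,Z(t_j))\|<\epsilon$. Let
\[
F=g\big(A,R_{\lceil\lambda t_1\rceil},\dots,R_{\lceil\lambda t_j\rceil}\big).
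\]
Since $D_{\lceil\lambda t\rceil}\to t$ in probability and paths are continuous, $\|F-s\|<2\epsilon$ for large $\lambda$.

\emph{Step 2 (the initial segment).} Let $k_1<k_2<\cdots$ be the upcrossings. There are infinitely many, because a recurrent diffusion spends infinite time on each side of an interior point. Let $\mathcal G$ be generated by $(A,\theta)$, $k_1$ and the readings before $k_1$. Let $\mathcal F_\delta$ be generated by $(A,\theta)$ and the path up to date $\delta$.

On the event $\{D_{k_1}\le\delta\}$, a $\mathcal G$-measurable variable is determined by $\mathcal F_\delta$ and the dates. So is the event itself, and the dates are independent of $(A,\theta,Z)$. Testing against $\mathcal G$-measurable variables of norm one gives
\[
\|\E[s^*\mid\mathcal G]\|\le\|\E[s^*\mid\mathcal F_\delta]\|+\|s^*\ind\{D_{k_1}>\delta\}\| .
\]
The first term tends to zero as $\delta\to0$, by reverse martingale convergence and Blumenthal's zero-one law given $(A,\theta)$. The second tends to zero as $\lambda\to\infty$, because the path spends positive time above $Z(0)$ before date $\delta$. Fix $\lambda$ so large that Step 1 holds and $\|\E[s^*\mid\mathcal G]\|<\epsilon$. Then $\|\E[F\mid\mathcal G]-r\|<3\epsilon$.

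\emph{Step 3 (averaging over cycles).} By \eqref{eq:green}, the reading at an upcrossing has law proportional to $v_\lambda(y)\ind\{y>R_0\}m(dy)$, whatever came before. Given $(A,\theta)$, the cycles are therefore i.i.d.\ and independent of the initial segment. Let $F_K$ be the average of $F$ over all orderings of the first $K$ cycles. By reverse martingale convergence and the Hewitt--Savage zero-one law, $F_K\to\E[F\mid\mathcal G]$ in $L^2$. Choose $K$ large, and then $\ell\ge\lceil\lambda t_j\rceil$ large, so that
\begin{equation}\label{eq:psi}
\psi=(F-F_K)\,\ind\{k_{K+1}\le\ell\}\quad\text{satisfies}\quad\|\psi-s^*\|<7\epsilon .
\end{equation}
This $\psi$ is bounded and depends only on $(A,R_0,\dots,R_\ell)$. The event in \eqref{eq:psi} is invariant under reordering the first $K$ cycles, and $\psi$ averages to zero over these reorderings. For $n\ge\ell$ they stay within the class, so $\tilde\psi=\psi$. Thus
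\[
\sqrt{\I}\ge\frac{\E[s^*\psi]}{\|\psi\|}\ge\|\psi\|-7\epsilon\ge\sqrt{\I^*}-14\epsilon .
\]

\emph{Step 4 (fixed windows).} Let $n\to\infty$ with $H=n/\lambda$. The law of $(D_1,\dots,D_\ell)$ converges in total variation to its Poisson counterpart. So $\E[s\psi]$ and $\|\psi\|$ converge to their values in Step 3, while $\tilde\psi=\psi$ still holds. $\square$

\subsection*{Proof of Proposition \ref{prop:short}}

By \eqref{eq:gauss}, it suffices to show that $\E[Z(1)\mid R]$ is not almost surely constant on classes.

\emph{(i)} Measure the readings from $R_0$. A \emph{hump} is a maximal run of readings above 1 that contains a reading above 2 and does not contain $R_n$. Let $\iota$ exchange the humps when there are exactly two, and do nothing otherwise. It is an involution that preserves classes, so by Theorem~\ref{thm:sym} it preserves the law of $R$.

Let $k=\lceil n/H\rceil$. Then $R_k\to Z(1)$ in probability as $n\to\infty$. Since $Z(1)$ is integrable, truncation gives $\E[Z(1)\mid R]-R_k\to0$ in probability. If $\E[Z(1)\mid R]$ were constant on classes along a subsequence, then $(\iota R)_k-R_k\to0$ in probability along it.

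Now take a curve that is zero except for two disjoint symmetric tents of equal width inside $(0,H)$. The first is centered at date 1 and has height 4, and the second has height 8. With positive probability the path stays in any given uniform neighborhood of this curve. Also $\max_j|D_j-jH/n|\to0$ in probability. For a small neighborhood and large $n$, there are then two humps and $R_k$ is near 4. After the exchange, the sequence rises from level 1 twice as fast, so $(\iota R)_k$ is near 7. This is a contradiction.

\emph{(ii)} Let $\psi=\operatorname{sign}(R_1-R_2)\ind\{R_1\wedge R_2>R_0\vee R_3\}$. On this event, exchanging $R_1$ and $R_2$ preserves the class, so $\tilde\psi=\psi$. For the window $H=t+t'$, put $F(t,t')=\tfrac12H^2\,\E[\psi Z(t)]$. By Brownian scaling, it is enough to show that $F$ is not identically zero. I compute its Laplace transform at $(a^2/2,c^2/2)$, for $a,c>0$. Each segment of the path before date $t$ contributes the Green function $e^{-a|\cdot|}/a$, and each later segment contributes $e^{-c|\cdot|}/c$.

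Shift levels so that the lower of $R_1,R_2$ is $0$ and the higher is $d>0$. The path starts at $-x<0$, ends at $-x'<0$, and is at $y$ at date $t$, so the unshifted value is $Z(t)=y+x$. Take the order $(d,0)$ minus the order $(0,d)$, and integrate over $d$ using
\[
\int_0^\infty e^{-ad-a|y-d|}\,\mathrm{d}d=e^{-a|y|}\Big(y_++\frac1{2a}\Big).
\]
Date $t$ may fall before, between or after the two readings. These cases contribute $e^{-ax-cx'-(a+c)|y|}$ times, respectively,
\[
\frac{y_+}{ac^3},\qquad\frac1{a^2c^2}\Big(\frac1{2a}-\frac1{2c}\Big),\qquad-\frac{y_+}{a^3c}.
\]
The three factors sum to $(a-c)(ac)^{-3}\{(a+c)y_+-\tfrac12\}$. Multiplying by $y+x$ and integrating over $y$, $x$ and $x'$ gives
\[
\frac{2(a-c)}{a^4c^4(a+c)^2},
\]
which is not identically zero. $\square$

\subsection*{Proof of Theorem \ref{thm:grid}}

The gaps between kept dates have the law of $G'=\Delta\lceil G/\Delta\rceil$, where $G$ is exponential with rate $\lambda$. Let $\mathsf K$ and $\mathsf K'$ be the transition kernels over the times $G$ and $G'$.

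\emph{Step 1 (a derivative bound for all diffusions).} Fix a state $y$ and let $g(t)=\Prob_y(Z(t)>y)$. I claim that
\begin{equation}\label{eq:der}
|g'(t)|\le1/t .
\end{equation}
For $\zeta>0$ put $h_\zeta(z)=\E_ze^{-\zeta\tau_y}$. Let $\Lambda_+(\zeta)$ and $\Lambda_-(\zeta)$ be $\zeta\int h_\zeta\,dm$ over $\{z>y\}$ and over $\{z\le y\}$. By \eqref{eq:green}, the position at an exponential time with rate $\zeta$, starting from $y$, has law proportional to $h_\zeta\,dm$. So both integrals are finite, and
\begin{equation}\label{eq:ratio}
\int_0^\infty\zeta e^{-\zeta t}g(t)\,dt=\frac{\Lambda_+(\zeta)}{\Lambda_+(\zeta)+\Lambda_-(\zeta)} .
\end{equation}

Let $G^0_\zeta$ be the resolvent of the diffusion on $\{z>y\}$ killed at $y$. It is symmetric for the pairing $\langle\cdot,\cdot\rangle$ given by $m$ on that set. The Markov property gives $\zeta G^0_\zeta1=1-h_\zeta$ and $h_\zeta=h_1-(\zeta-1)G^0_\zeta h_1$. The function $h_1$ is bounded and integrable, so it has a finite spectral measure $\nu$ on $[0,\infty)$. Combining these facts,
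\[
\Lambda_+(\zeta)=\langle h_1,1\rangle+(\zeta-1)\langle h_1,h_\zeta\rangle
=\langle h_1,1\rangle+\int\frac{(\zeta-1)(\omega+1)}{\zeta+\omega}\,\nu(d\omega).
\]
This function is analytic off $(-\infty,0]$, is nonnegative on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. Any such function has the form $c_0+c_1\zeta+\int\zeta(\zeta+\omega)^{-1}\sigma(d\omega)$ with $c_0,c_1,\sigma\ge0$ (Schilling, Song and Vondra\v{c}ek, 2012, Theorem 6.2). Its argument therefore lies between $0$ and $\arg\zeta$. The same holds for $\Lambda_-$, where an atom at $y$ adds $\zeta m\{y\}$.

On the sector $|\arg\zeta|\le3\pi/4$, the angle between $\Lambda_+$ and $\Lambda_-$ is thus at most $3\pi/4$. The ratio in \eqref{eq:ratio} is analytic there and bounded by $\sqrt2$. The function $g$ is continuous, so Laplace inversion recovers it at every $t>0$. Move the contour to the boundary of the sector, with a small arc around zero. Differentiating in $t$ and shrinking the arc gives
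\[
|g'(t)|\le\frac{\sqrt2}{\pi}\int_0^\infty e^{-rt/\sqrt2}\,dr=\frac2{\pi t},
\]
which proves \eqref{eq:der}.

\emph{Step 2 (one transition).} By continuity of paths and the strong Markov property, $\Prob_x(Z(t)>y)$ is the average over $\tau=\tau_y$ of
\[
\gamma_\tau(t)=\ind\{x>y,\ t<\tau\}+g(t-\tau)\ind\{t\ge\tau\}.
\]
The difference $|\gamma_\tau(G)-\gamma_\tau(G')|$ is zero if $G<\tau-\Delta$, at most one if $|G-\tau|\le\Delta$, and at most $\Delta/(G-\tau)$ otherwise. Its mean is at most $2\eta+\eta\int_\eta^\infty e^{-r}r^{-1}dr$. Hence, for every $x$ and every half-line $J$,
\begin{equation}\label{eq:kol}
|\mathsf K(x,J)-\mathsf K'(x,J)|\le\delta:=\eta\{3+\log(1/\eta)\}.
\end{equation}
The other types of half-line follow from $(y,\infty)$ by limits and complements. Writing a function $f$ as a difference of monotone functions, \eqref{eq:kol} bounds $|\mathsf Kf-\mathsf K'f|$ by $\delta$ times the total variation of $f$.

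\emph{Step 3 (the sequence of bins).} Let $\phi\in[0,1]$ be a function of one unit's $n$ bins. Fix the first $k-1$ bins. Let $f_k(z)$ be the mean of $\phi$ when $R_k=z$ and later transitions follow $\mathsf K$. Let $V_k$ be the largest variation of $f_k$ within one bin, over all bins and histories. Then $V_n=0$.

Take $z$ in a bin $I$. By \eqref{eq:green}, the law of the next reading given that it lies above $I$ does not depend on $z$, and likewise below $I$. So $f_k=\mathsf K\hat f$ on $I$, where $\hat f$ equals $f_{k+1}$ on $I$ and is a constant in $[0,1]$ on each side. The variation of $\hat f$ is at most $V_{k+1}+2$. The kernel $\mathsf K$ preserves monotonicity, as one sees by joining two copies of the diffusion when they meet. It therefore does not increase variation, and $V_k\le V_{k+1}+2$.

Counting the jumps between bins, $f_k$ has total variation at most $B\{2(n-k)+1\}$. Replace $\mathsf K$ by $\mathsf K'$ one transition at a time, starting from the first. The mean of $\phi$ changes by at most
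\[
\sum_{k=1}^nB\{2(n-k)+1\}\,\delta=Bn^2\delta .
\]
The two joint laws of all units' bins are thus within $NBn^2\delta$ in total variation.

\emph{Step 4 (size).} The orbits under cycle permutations partition each class. By Theorem~\ref{thm:sym}, Poisson readings are uniform on their orbit, so with those readings the cycle test has a uniform $p$-value. The bins determine both the cycles and the statistic. Part (i) now follows from Step 3.

\emph{Step 5 (power).} If $\I^*=0$, use a constant statistic. Otherwise, repeat the construction of \eqref{eq:psi}, replacing each reading in $F$ by a representative of its bin. With enough thresholds for $R_k-R_0$, the bound $\|F-s\|<2\epsilon$ still holds. The resulting $\psi$ is a bounded function of $A$ and the bins, and it averages to zero over cycle permutations. Take $n=\ell$. Let $S_0$ and $S_0'$ be its normalized sums at the Poisson dates and at the grid dates, with gaps coupled as $G$ and $G'$.

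The proof of Theorem~\ref{thm:power}(i) applies with orbits in place of classes. By Step 3 and $N\delta\to0$, its conclusion carries over to the grid, so $p_M=1-\Phi(S_0')+o_p(1)$ under $P_0$. Step 3 also gives $\E[S_0'-S_0]=O(\sqrt N\delta)\to0$. Paths are continuous, and the Poisson readings after date $0$ almost surely avoid the thresholds. So a unit's two bin sequences agree with probability tending to one, and $\Var(S_0'-S_0)\to0$. By contiguity and Le Cam's third lemma, the power tends to
\[
\Phi\Big(\frac{\E[s\psi]}{\|\psi\|}-z_{1-\alpha}\Big)\ge\Phi\big(\sqrt{\I^*}-14\epsilon-z_{1-\alpha}\big).
\]
Since $\epsilon$ is arbitrary, part (ii) follows. $\square$

\end{document}
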